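# A short heat kernel proof of the error bound for neural network approximations of the one-dimensional Keller-Segel model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hwang, Lee and Hwang stated that the error of a neural network approximation to the Keller-Segel model on an interval is at most a constant multiple of its loss. We give a short, self-contained proof, which consists of one linear heat estimate and one absorption step. For regular solutions on a finite time interval with Neumann boundary conditions, it bounds the $L^2$ error by the $L^1$ norms of the equation, initial and boundary residuals. Both their $L^1$ statement and their $L^2$ estimate follow, with no smallness assumption. As in their work, the constant depends on a bound for the approximate cell density and on the gradient of the exact signal. An example shows that it cannot be independent of the approximation.

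**Keywords:** Patlak-Keller-Segel equation; artificial neural networks; error bound; heat kernel; residual loss

## 1. Introduction

Many cells steer by the gradient of a chemical that they secrete themselves, and this feedback can gather a scattered population into clusters. The standard continuum description is due to Patlak [1] and to Keller and Segel [2]. For a cell density $u$ and a signal concentration $v$ on $I=(-1,1)$, it reads

$$
\begin{aligned}
\partial_t u&=D_u\partial_{xx}u-\chi\,\partial_x(u\,\partial_xv),\\
\partial_t v&=D_v\partial_{xx}v+\alpha u-\beta v,
\end{aligned}\tag{1}
$$

where $D_u,D_v>0$ and $\chi,\alpha,\beta$ are real constants.

A neural network can be trained to solve such a system by minimizing the residuals of the equations and of the initial and boundary conditions [3]. One then needs to know that a small loss forces a small error. For (1), this is Theorem 1 of Hwang, Lee and Hwang [4], which bounds the integral of the error by the integrals of the residuals. The printed proof of that statement is not completed. It is followed by an energy calculation leading to a bound in terms of $L^2$ and $H^1$ norms of the residuals, which does not imply the $L^1$ statement. The calculation treats several boundary terms separately, tunes three small parameters, assumes a boundary residual to be uniformly small, and combines two differential inequalities.

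We obtain both bounds from a single inequality. The chemotactic term and the boundary residuals are treated as sources for the heat equation. With a weight $e^{-\lambda t}$, the two convolution kernels that act on these sources have small norms, so the error absorbs its own contribution. No trace inequality, Grönwall lemma or smallness condition is needed.

The tools are classical. Energy estimates for network residuals are developed in [5], and for residuals of the parabolic-elliptic Keller-Segel system in [6]. Closest to our method are the semigroup error bounds of Hillebrecht and Unger [7] and their extension by Gao and Zakharian [8] to nonlinearities that are conditionally Lipschitz on the state space. The heat kernel of an interval and Young's inequality give a residual estimate for a scalar problem in [9, Appendix C]. Heat semigroup estimates are standard for chemotaxis [10], and differences of planar Keller-Segel solutions are estimated in $L^{4/3}$ in [11]. The exponential weight is Bielecki's device [12], and the gain of integrability from $L^1$ data is familiar from [13]. Our contribution is to combine these ideas into a short proof of the theorem of [4]. None of the results just cited is used in that proof.

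## 2. Materials and methods

### 2.1. Approximate solutions

Fix $T>0$, and put $Q=(0,T)\times I$ and $\Sigma=(0,T)\times\{-1,1\}$. We write $y\in C^{1,2}(\overline Q)$ if $y,y_t,y_x,y_{xx}$ are continuous on $\overline Q$.

Let $u^*,v^*\in C^{1,2}(\overline Q)$ solve (1) with

$$
(u^*,v^*)(0,\cdot)=(u_0,v_0),\qquad u^*_x=v^*_x=0\ \text{ on }\Sigma. \tag{2}
$$

These are the boundary conditions measured by the loss in [4, Theorem 1]. Dirichlet conditions, which appear elsewhere in [4], are treated in Section 3.2.

The approximation is any pair $u,v\in C^{1,2}(\overline Q)$, for instance the output of a network with a smooth activation function. No sign condition is imposed.

### 2.2. Loss functions

The residual $L(u,v)=(r_1,r_2)$ is given by

$$
r_1=u_t-D_uu_{xx}+\chi(uv_x)_x,\qquad r_2=v_t-D_vv_{xx}-\alpha u+\beta v .
$$

The three losses of [4, Theorem 1] are

$$
l_1=\int_Q|L(u,v)|,\qquad l_2=\int_I|(u,v)(0,\cdot)-(u_0,v_0)|,\qquad l_3=\int_\Sigma|(u_x,v_x)| .
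$$

### 2.3. Bounding the error by the loss

**Theorem 1.** *Let $(u,v)$ and $(u^*,v^*)$ be as in Section 2.1, and let $M\ge\|u\|_{L^\infty(Q)}+\|v^*_x\|_{L^4(Q)}$. Then*

$$
\|(u,v)-(u^*,v^*)\|_{L^2(Q)}\le C\,(l_1+l_2+l_3), \tag{3}
$$

*where $C$ depends only on $M$, $T$ and the coefficients of (1).*

For $\lambda\ge1$ we use the weighted norms

$$
\|g\|_p=\|e^{-\lambda t}g\|_{L^p(Q)} .
$$

The theorem rests on the following linear estimate, which is proved in Section 2.4.

**Lemma 2.** *Let $D>0$, let $y\in C^{1,2}(\overline Q)$, and let $F,F_x$ be continuous on $\overline Q$. Suppose that $y_t-Dy_{xx}=f+F_x$, and put*

$$
m=\|f\|_1+\int_I|y(0,\cdot)|+\int_\Sigma|Dy_x+F| .
$$

*Then, with $C$ depending only on $D$ and $T$,*

$$
\|y\|_2\le C\lambda^{-1/8}\big(m+\|F\|_{4/3}\big),\qquad\text{and}\qquad \|y_x\|_{4/3}\le C\lambda^{-1/8}m\quad\text{if }F=0 .
$$

*Proof of Theorem 1.* Put $w=u-u^*$, $z=v-v^*$, $l=l_1+l_2+l_3$, and

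$$
E=\|w\|_2+\|z\|_2+\|z_x\|_{4/3}<\infty .
$$

Subtracting the equations gives

$$
w_t-D_uw_{xx}=r_1+F_x,\qquad z_t-D_vz_{xx}=r_2+\alpha w-\beta z,
$$

where $F=-\chi(uv_x-u^*v^*_x)=-\chi(uz_x+wv^*_x)$. By Hölder's inequality,

$$
\|F\|_{4/3}\le|\chi|ME,\qquad \|\alpha w-\beta z\|_1\le(|\alpha|+|\beta|)\sqrt{2T}\,E .
$$

On $\Sigma$, condition (2) gives $D_uw_x+F=D_uu_x-\chi uv_x$ and $z_x=v_x$. Both boundary terms therefore have integral at most a constant times $l_3$. Applying Lemma 2 to $w$, and to $z$ with zero flux term, we obtain

$$
E\le C_0\lambda^{-1/8}(l+E), \tag{4}
$$

where $C_0\ge1$ depends only on $M$, $T$ and the coefficients.

Take $\lambda=(2C_0)^8$. Then $E\le l$, and (3) follows with $C=e^{\lambda T}$. $\square$

### 2.4. The heat estimate

*Proof of Lemma 2.* Let $G(t,x)=(4\pi Dt)^{-1/2}e^{-x^2/(4Dt)}$. The Neumann heat kernel of $I$ is

$$
N(t,x,\xi)=\sum_{j\in\mathbb Z}G(t,x-\xi_j),\qquad \xi_j=2j+(-1)^j\xi .
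$$

At $\xi=\pm1$ the images $\xi_j$ coincide in pairs of opposite parity, so $N_\xi=0$ there. For $x,\xi\in\overline I$ we have $|x-\xi_j|\ge\max(|x-\xi|,\,2|j|-2)$. Summing the bound $G+\sqrt t\,|G_x|\le Ct^{-1/2}e^{-x^2/(8Dt)}$ over the images gives

$$
|N|+\sqrt t\,\big(|N_x|+|N_\xi|\big)\le Ct^{-1/2}e^{-(x-\xi)^2/(16Dt)},\qquad 0<t\le T. \tag{5}
$$

Fix $(t,x)\in Q$. With $N=N(t-s,x,\xi)$ and the other functions evaluated at $(s,\xi)$, integration by parts gives

$$
\frac{d}{ds}\int_INy\,d\xi=\int_I(Nf-N_\xi F)\,d\xi+\Big[N(Dy_\xi+F)-DN_\xi y\Big]_{\xi=-1}^{\xi=1}. \tag{6}
$$

The term $DN_\xi y$ vanishes at both endpoints, and $\int_INy\,d\xi\to y(t,x)$ as $s\uparrow t$. Integrating over $0<s<t$ yields Duhamel's formula

$$
y(t,x)=\int_{\{s<t\}}N\,d\mu-\int_0^t\!\!\int_IN_\xi F\,d\xi\,ds . \tag{7}
$$

Here the measure $\mu$ has density $f$ in $Q$, density $y(0,\cdot)$ on $\{s=0\}$, and density $\pm(Dy_\xi+F)$ on $\{\xi=\pm1\}$. In particular, $\nu=e^{-\lambda s}|\mu|$ has total mass at most $m$.

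If $F=0$, then $y_x=\int_{\{s<t\}}N_x\,d\mu$ almost everywhere. This follows from Fubini's theorem, because $\int_I|N_x|\,dx\le C(t-s)^{-1/2}$ and the densities of $\mu$ are bounded.

Define $k(t,x)=t^{-1/2}e^{-\lambda t-x^2/(16Dt)}$ and $\tilde k=t^{-1/2}k$ for $t>0$, and set both to zero for $t\le0$. Extend $F$ by zero outside $Q$. By (5) and (7), we have on $Q$

$$
e^{-\lambda t}|y|\le C\big(k*\nu+\tilde k*|e^{-\lambda t}F|\big),\qquad e^{-\lambda t}|y_x|\le C\,\tilde k*\nu\quad\text{if }F=0,
$$

where $*$ is convolution on $\mathbb R^2$. Integrating first in $x$, we find

$$
\iint k^2=C\int_0^\infty t^{-1/2}e^{-2\lambda t}\,dt=C\lambda^{-1/2},\qquad
\iint\tilde k^{4/3}=C\int_0^\infty t^{-5/6}e^{-4\lambda t/3}\,dt=C\lambda^{-1/6}.
$$

Thus $\|k\|_{L^2}+\|\tilde k\|_{L^{4/3}}\le C\lambda^{-1/8}$. Both estimates now follow from Young's convolution inequality, in the forms

$$
\|K*\nu\|_{L^p}\le m\|K\|_{L^p},\qquad \|K*g\|_{L^2}\le\|K\|_{L^{4/3}}\|g\|_{L^{4/3}} .\qquad\square
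$$

**Remark 3.** Theorem 1 also holds when $u,v,u^*,v^*$ belong only to $W=H^1(0,T;L^2(I))\cap L^2(0,T;H^2(I))$. Indeed, Lemma 2 extends by density to $y\in W$ and $F\in L^2(0,T;H^1(I))$, since all its terms are continuous in these norms. Functions in $W$ are bounded, and their $x$-derivatives lie in $L^\infty_tL^2_x\cap L^2_tL^\infty_x\subset L^4(Q)$. Hence $M$ can be taken finite, the flux $F$ is admissible, and the proof is unchanged.

## 3. Results

### 3.1. The two bounds of Hwang, Lee and Hwang

The Cauchy-Schwarz inequality, applied to the left or to the right side of (3), gives the following.

**Corollary 4.** *Under the assumptions of Theorem 1, and with the same dependence of $C$,*

$$
\int_Q|(u,v)-(u^*,v^*)|\le C(l_1+l_2+l_3)
$$

*and*

$$
\|(u,v)-(u^*,v^*)\|_{L^2(Q)}\le C\Big(\|L(u,v)\|_{L^2(Q)}+\|(u,v)(0,\cdot)-(u_0,v_0)\|_{L^2(I)}+\|(u_x,v_x)\|_{L^2(\Sigma)}\Big).
$$

The first inequality is [4, Theorem 1]. The second implies the final estimate of [4, Section 2.5], where the boundary residual is measured in the stronger $H^1$ norm.

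The statement in [4] does not specify what $C$ depends on. The calculation there uses bounds $M_1,M_2,M_3$ for the suprema of $|u-u^*|$, $|u|$ and $|v^*_x|$. We may take $M=M_2+(2T)^{1/4}M_3$, so we require no additional bound. Some dependence on the approximation is unavoidable.

**Example 5.** Let $\chi>0$ and $u^*=v^*=0$. For $A\ge1$ put

$$
u=e^{\chi At},\qquad v=c(t)-\tfrac12Ax^2,\qquad\text{where }c'+\beta c=\alpha e^{\chi At},\quad c(0)=0 .
$$

Then $r_1=0$ and $r_2=A(D_v-\beta x^2/2)$. The initial error is $(1,-Ax^2/2)$, and $|(u_x,v_x)|=A$ on $\Sigma$. So the losses in Corollary 4 are $O(A)$, whereas

$$
\int_Q|u-u^*|=\frac{2(e^{\chi AT}-1)}{\chi A}.
$$

Letting $A\to\infty$ shows that neither inequality holds with one constant for all approximations. The same is true for networks, because $\tanh$ networks with one hidden layer are dense in $C^2(\overline Q)$ [14].

### 3.2. Dirichlet boundary conditions

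The training loss in [4, Section 2.4] penalizes the mismatch of the boundary values and of their time derivatives. The same proof covers it after a lifting of the boundary values, as in [8].

**Proposition 6.** *In Section 2.1, replace the Neumann condition by $(u^*,v^*)=g$ on $\Sigma$. Then Theorem 1 holds with $l_3$ replaced by*

$$
l_3'=\int_\Sigma\Big(|(u,v)-g|+|\partial_t((u,v)-g)|\Big).
$$

*Proof.* For $y$ as in Lemma 2, let $b=\int_\Sigma(|y|+|y_t|)$, and let $h$ be affine in $x$ and equal to $y$ on $\Sigma$. The fundamental theorem of calculus in $t$ gives

$$
\sup_Q(|h|+|h_x|)+\int_Q|h_t|\le Cb .
$$

The function $y-h$ vanishes on $\Sigma$ and solves the equation of Lemma 2 with $f-h_t$ in place of $f$.

Use the kernel $\sum_j(-1)^jG(t,x-\xi_j)$ in place of $N$. It satisfies (5) and vanishes at $\xi=\pm1$, so the whole bracket in (6) vanishes for $y-h$. The estimates of Lemma 2 therefore hold for $y$ with the boundary integral omitted from $m$ and with $Cb$ added to the right sides. Inequality (4) becomes

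$$
E\le C_0\lambda^{-1/8}(l_1+l_2+E)+C_0l_3',
$$

and we again take $\lambda=(2C_0)^8$. $\square$

By the Cauchy-Schwarz inequality, the squared $L^2$ error is then at most a constant times the total loss of [4, Section 2.4], with each term of that loss read as an exact integral of a squared residual.

## 4. Conclusion

For the one-dimensional Keller-Segel model, the error bound of [4] follows from Duhamel's formula and two kernel integrals. Once the approximate density is bounded, the $L^1$ residuals control the $L^2$ error of the approximation to a regular solution.

The bound concerns the losses as exact integrals, so the error from sampling them at finitely many points must be estimated separately. The constant $e^{\lambda T}$ has not been optimized and is not intended for numerical certification.
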